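\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\HG}{\mathcal{H}}
\newcommand{\xw}{\mathit{xw}}
\newcommand{\exw}{\mathit{xw}^{*}}
\newcommand{\subw}{\mathit{subw}}
\newcommand{\tw}{\mathit{tw}}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Code}{\mathcal{L}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Query Exponent of Constraint Optimization over Arbitrary Ordered Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Structural decomposition methods solve weighted CSPs over any totally ordered commutative monoid of costs, since they only combine and compare costs. We determine how many such operations are needed. For every fixed hypergraph, the best randomized algorithm that works over all these monoids performs $N^{k+o(1)}$ of them on relations of size $N$, where $k$ is a new parameter, the \emph{entropic exchange width}. The lower bound is unconditional and allows arbitrary branching on comparisons. It uses specially constructed finite monoids and does not apply to numerical costs. A relaxation of the parameter bounds the total running time. The new width is at most the submodular width $s$, can be smaller, and is always $\Omega(s/\log(2s))$. Hence, in this model, a class of hypergraphs admits a bounded exponent if and only if it has bounded submodular width.
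\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the Constraint Satisfaction Problem (CSP) lists the allowed tuples of values for certain groups of variables, and asks for an assignment that agrees with every list. In a \emph{weighted} CSP each tuple has a cost, and a cheapest solution is sought. Gottlob, Greco, and Scarcello~\cite{GGS} showed that this problem is tractable when the hypergraph formed by the groups has bounded hypertree width. They closed their paper by noting that costs need not be numbers: their dynamic program works over any totally ordered commutative monoid. This is the generality of the valued CSP framework~\cite{SFV}, which covers additive, fuzzy, and lexicographic costs, among others. We call an algorithm \emph{generic} if it works over all such monoids and accesses costs only by combining and comparing them.

This paper asks the converse question. Given a hypergraph, what is the best that a generic algorithm can do? One might expect the answer to be the width of a best decomposition. It is not, because the outcome of a comparison can be used to discard candidates.

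\begin{example}\label{ex:intro}
The Wagner graph has nodes $\mathbb{Z}_8$, with $i$ adjacent to $i\pm1$ and $i+4$. Let each node be a variable with $n$ values, and let each edge carry a table of costs. The treewidth is $4$, so dynamic programming builds a table with $n^5$ entries. Suppose, however, that the optimum is unique. Then each variable takes the best value given its three neighbours, and these eight best-value functions can be tabulated with $O(n^4)$ operations. The calculation in Example~\ref{ex:wagner} shows that at most $n^4$ assignments agree with all eight functions. Only these have to be evaluated.\hfill$\lhd$
\end{example}

Earlier work approaches the question from three sides. On the algorithmic side, Marx's submodular width~\cite{Marx13} is attained as an exponent by PANDA~\cite{PANDA} and by the simpler algorithms of Abo Khamis and Chen~\cite{Jaguar,Guanaco}.

Conditional lower bounds were proved for classes of hypergraphs~\cite{Grohe,Marx10,Marx13} and for individual ones~\cite{FKZ23,BG}. In particular, Fan, Koutris, and Zhao~\cite{FKZ23} ask for the exact exponent of each hypergraph, also when the semiring of costs is given by an oracle. Several hypotheses behind these bounds, including the Exponential Time Hypothesis, have recently been refuted by algebraic methods (see~\cite{AV,Gaspers}).

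Unconditional lower bounds are known for circuits and factorised representations~\cite{KPR,FKZ24,BVS}. The closest result to ours is that the exponent of tropical circuits is the entropic width~\cite{FKZ24}. A circuit cannot branch on the costs, so these bounds do not cover algorithms such as the one in Example~\ref{ex:intro}.

We introduce the \emph{exchange width} $\xw(\HG)$ of a hypergraph and its entropic version $\exw(\HG)$. Neither definition mentions tree decompositions. With $N$ the size of the largest relation, our results are as follows.

\begin{itemize}
\item[$\blacktriangleright$] For every fixed $\HG$, the optimal number of cost operations of a randomized generic algorithm is $N^{\exw(\HG)+o(1)}$, when all other computation is free (Theorem~\ref{thm:main}). No complexity assumption is used.

\item[$\blacktriangleright$] A randomized generic algorithm runs in total time $O(N^{\xw(\HG)+\eps})$ (Theorem~\ref{thm:time}). It can be made deterministic for rational costs. We have $\exw\le\xw\le\subw$, where $\subw$ is the submodular width. There is a graph with $\exw=\xw=4$ whose entropic and submodular widths are $5$.

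\item[$\blacktriangleright$] The saving over decompositions is limited. It is at most a constant factor in the exponent when the primal graph has bounded degree (Theorem~\ref{thm:degree}), and at most a factor $O(\log(2\subw))$ on any hypergraph (Theorem~\ref{thm:subw}). Thus bounded submodular width is exactly what generic algorithms need in order to have a bounded exponent (Corollary~\ref{cor:dich}).
\end{itemize}

The lower bounds concern generic algorithms only, and some such restriction is unavoidable. For real costs, the decision trees of Kane, Lovett, and Moran~\cite{KLM} find an optimum with $N\log^{O(1)}N$ cost operations. For polynomially bounded integer costs, the bounds of Gaspers~\cite{Gaspers} give a running time with exponent $o(k)$ on cubic graphs with $k$ nodes, whose treewidth may be $\Theta(k)$. Our results show that neither speed-up extends to all ordered monoids.

\medskip\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:width} defines exchange width. Algorithms are given in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:compare} relates the new width to the classical ones. Section~\ref{sec:other} treats the other two optimization problems of~\cite{GGS}, and Section~\ref{sec:conclusion} concludes.

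\section{Weighted CSPs, Generic Algorithms, and Widths}\label{sec:prelim}

A hypergraph $\HG=(V,E)$ has a nonempty set $E$ of nonempty hyperedges whose union is $V$. In its \emph{primal graph} $G$, two nodes are adjacent if they share a hyperedge. For $I\subseteq V$, let $E_I$ be the set of hyperedges meeting $I$, let $\cl I$ be their union, and let $\partial I=\cl I\setminus I$. We write $\theta|_X$ for the restriction of an assignment to $X$, and $T|_X$ for the set of restrictions of the members of $T$.

An \emph{ordered monoid} is a commutative monoid $(M,\oplus,0)$ with a total order such that $a\le b$ implies $a\oplus c\le b\oplus c$. It is a \emph{valuation structure}~\cite{SFV} if $0$ is least and there is a greatest, absorbing element $\top$. A \emph{weighted CSP instance} on $\HG$ of size $N\ge2$ gives, for each $e\in E$, a set $r_e$ of at most $N$ assignments to $e$ and costs $w_e:r_e\to M$. A \emph{solution} is an assignment $\theta$ to $V$ with $\theta|_e\in r_e$ for all $e$. Its cost is $\bigoplus_e w_e(\theta|_e)$.

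A \emph{generic algorithm} for $\HG$ sees the relations $r_e$. The costs and the constant $0$ are placed in registers whose contents it cannot read. A \emph{cost operation} either stores the $\oplus$ of two registers in a new register, or reports which of $<$, $=$, $>$ holds between two registers. The algorithm may be randomized. For every ordered monoid and every instance over it, it must return an optimal solution, or correctly report that there is none, with probability at least $2/3$.

Let $Q_\HG(N)$ be the least worst-case number of cost operations of a generic algorithm on instances of size $N$. Running times refer to a RAM on which a cost operation takes one step. In Sections~\ref{sec:upper} and~\ref{sec:lower}, hidden constants may depend on $\HG$ and $\eps$.

A \emph{polymatroid} is a monotone submodular function $h:2^V\to\mathbb{R}$ with $h(\emptyset)=0$. We write $h(v\mid X)=h(X\cup\{v\})-h(X)$; this quantity does not increase when $X$ grows. A polymatroid is \emph{edge-dominated} if $h(e)\le1$ for all $e\in E$. It is \emph{almost entropic} if it is a limit of functions $X\mapsto\lambda\Ent(\xi|_X)$, where $\lambda>0$, $\xi$ is a random assignment with finitely many outcomes, and $\Ent$ is Shannon entropy in bits.

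The $h$-width of $\HG$ is the minimum, over the tree decompositions of $G$, of the largest value of $h$ on a bag. Its supremum over edge-dominated polymatroids is the \emph{submodular width} $\subw(\HG)$. Restricting to almost entropic $h$ gives the \emph{entropic width}. We write $\tw(\HG)$ for the treewidth of $G$.

\section{Exchange Width}\label{sec:width}

Think of $h(X)$ as $\log_N$ of the number of candidate assignments to $X$. If $h(\cl I)>h(\partial I)$, then many candidates on $\cl I$ have the same values on $\partial I$, and all but the cheapest of them can be discarded. Doing so takes about $N^{h(\cl I)}$ operations. The width measures the cheapest such step in the worst case.

\begin{definition}\em
A set $I\subseteq V$ is \emph{movable} for a polymatroid $h$ if $h(\cl I)>h(\partial I)$. If $h\ne0$ then $V$ is movable, and we put
\[
\rho(h)=\min\{h(\cl I)\mid I\text{ is movable for }h\}\le h(V).
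\]
We also put $\rho(0)=0$. The \emph{exchange width} $\xw(\HG)$ is the supremum of $\rho(h)$ over all edge-dominated polymatroids. The \emph{entropic exchange width} $\exw(\HG)$ is the supremum over those that are almost entropic.\hfill$\Box$
\end{definition}

\begin{proposition}\label{prop:basic}
$1\le\exw(\HG)\le\xw(\HG)\le\subw(\HG)$.
\end{proposition}
\begin{proof}
For the first inequality, give the same random bit to all nodes. The second is immediate.

For the third, let $h\ne0$ and take a rooted tree decomposition with bags $\chi(p)$. Let $I_p$ be the set of nodes that occur only in the subtree rooted at $p$. At the root, $I_p=V$ is movable. So there is a vertex $p$ such that $I_p$ is movable but $I_c$ is not, for each child $c$ of $p$. Every hyperedge lies in a bag, so connectedness gives $\partial I_c\subseteq\chi(p)$ and $\cl{I_p}\subseteq\chi(p)\cup\bigcup_cI_c$. Since $I_c$ is not movable, adding it to a superset of $\partial I_c$ does not change $h$. Hence $\rho(h)\le h(\cl{I_p})\le h(\chi(p))$.\hfill$\Box$
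\end{proof}

Our lower bounds on $\exw$ come from linear algebra. A \emph{labelling} consists of a finite vector space $\Code$ and, for each node, a linear map on $\Code$ called its label; not all labels are zero. It has \emph{load} $c$ if the labels in each hyperedge have joint rank at most $c$. It is \emph{rigid} if, whenever some vector has zero labels on $\partial I$ and a nonzero label in $I$, the labels on $\cl I$ jointly have rank $\dim\Code$.

\begin{proposition}\label{prop:rigid}
A rigid labelling of load $c$ gives $\exw(\HG)\ge\dim\Code/c$.
\end{proposition}
\begin{proof}
Let $h(X)$ be the joint rank of the labels in $X$, divided by $c$. This function is edge-dominated, and is a multiple of the entropy function of the labels of a uniformly random vector. A set $I$ is movable exactly when some vector has zero labels on $\partial I$ and a nonzero label in $I$. Thus $\rho(h)=\dim\Code/c$.\hfill$\Box$
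\end{proof}

\begin{example}\label{ex:wagner}
Replace each node of the Wagner graph by two adjacent twins, and each edge by the four edges between the corresponding twins. Call the resulting graph $\HG_0$.

Given a tree decomposition of $\HG_0$, keep in each bag the nodes $i$ whose two twins both occur there. This is a tree decomposition of the Wagner graph, which has treewidth $4$~\cite{APC}. So some bag has at least ten nodes, and $h(X)=|X|/2$ shows that the entropic width is at least $5$. Conversely, $\HG_0$ has a decomposition whose bags are unions of at most five twin edges. Its entropic and submodular widths are therefore both $5$.

We claim that $\xw(\HG_0)\le4$. Let $h$ be edge-dominated with $\rho(h)>4$, and write, say, $h(145)$ for its value on the twin pairs $1$, $4$, $5$. A pair and its three neighbouring pairs have value at most $4$, so no pair is movable. Hence $h(V)=h(012457)$, $h(0147)=h(147)\le h(14)+1$, and $h(0125)=h(025)\le3$. By submodularity,
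\begin{align*}
h(V)&\le h(0147)+\bigl(h(145)-h(14)\bigr)+\bigl(h(0125)-h(015)\bigr)\\
&\le4+h(145)-h(015).
\end{align*}
The automorphism $i\mapsto i+4$ gives $h(V)\le4+h(015)-h(145)$. So $h(V)\le4$, contradicting $\rho(h)\le h(V)$. This calculation is an index-coding bound of the kind proved for Cayley graphs by Blasiak, Kleinberg, and Lubetzky~\cite{BKL}.

Finally, the edges $01$, $23$, $45$, $67$ yield eight disjoint, pairwise adjacent edges of $\HG_0$. Let $\Code=\mathbb{F}_2^8$, and label both ends of the $j$-th of these edges by the $j$-th coordinate. The load is $2$. If a coordinate is nonzero on $I$ and absent from $\partial I$, then both its nodes are in $I$, so $\cl I$ sees all eight coordinates. The labelling is rigid, and $\exw(\HG_0)=\xw(\HG_0)=4$.\hfill$\lhd$
\end{example}

\section{Optimization by Exchanges}\label{sec:upper}

\subsection{Exchanges and Ties}

Let $T$ be a set of assignments to $\cl I$ that satisfy all constraints in $E_I$. An \emph{exchange on $I$} groups the members of $T$ by their restriction to $\partial I$. From each group it keeps one member $t$ that minimizes $\bigoplus_{e\in E_I}w_e(t|_e)$. This takes $O(|T|)$ cost operations. It is a weighted form of Freuder's substitutability~\cite{Freuder}.

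\begin{lemma}\label{lem:exchange}
If $\theta^*$ is the only optimal solution and $\theta^*|_{\cl I}\in T$, then an exchange on $I$ keeps $\theta^*|_{\cl I}$.
\end{lemma}
\begin{proof}
Suppose that another member $t$ of its group is kept, and overwrite $\theta^*$ by $t$ on $I$. Hyperedges outside $E_I$ are unaffected. So we obtain a different solution, which by monotonicity costs no more than $\theta^*$. This is a contradiction.\hfill$\Box$
\end{proof}

Uniqueness matters, since in a general monoid exchanges may cycle among tied solutions. We enforce it by isolation, in the style of Valiant and Vazirani~\cite{VV}. A \emph{search procedure} returns either a solution or nothing, and returns $\theta^*$ whenever $\theta^*$ is the only optimal solution.

\begin{lemma}\label{lem:isolate}
There is a generic algorithm that makes $O(\log^{|V|}N)$ calls to a search procedure and spends $N\log^{O(1)}N$ further steps. For costs in $(\mathbb{Q},+)$, one call suffices and no randomness is needed.
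\end{lemma}
\begin{proof}
Let $J=\lceil\log_2N\rceil+1$. For each node $v$, choose $j$ uniformly in $\{1,\dots,J\}$, and retain each value of $v$ independently with probability $p=2^{-j}$. Delete all tuples that use a value not retained.

Consider a fixed set of $s$ values of $v$, with $1\le s\le N$. For one choice of $j$ we have $1/2\le sp<1$. For this $j$, exactly one of the $s$ values is retained with probability $sp(1-p)^{s-1}\ge1/6$. Apply this to the nodes in turn, each time to the values taken by the optimal solutions that have survived so far. If a solution exists, then with probability at least $(6J)^{-|V|}$ exactly one optimal solution survives, and the search procedure finds it. Repeat $2(6J)^{|V|}$ times and return the cheapest solution found, if any.

For rational costs, work in the ordered monoid $\mathbb{Q}\times\mathbb{Z}^V$ with the lexicographic order. Number the values of each node $v$, and let one constraint containing $v$ record this number in coordinate $v$. Distinct solutions now have distinct costs.\hfill$\Box$
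\end{proof}

\subsection{The Number of Cost Operations}

Our first procedure keeps an explicit set of candidates. It uses the entropy of a large uniform part of this set to choose the next exchange.

\begin{theorem}\label{thm:queries}
For every $\HG$ and $\eps>0$, we have $Q_\HG(N)=O(N^{\exw(\HG)+\eps})$.
\end{theorem}
\begin{proof}
Let $k=\exw(\HG)$. The edge-dominated almost entropic functions with $h(V)\ge k+\eps$ form a compact set. Each of them has a movable set $I$ with $h(\cl I)\le k$. By compactness, there is one $\delta>0$ such that each of them has a set $I$ with
\begin{equation}\label{eq:robust}
h(\cl I)<k+\eps\quad\text{and}\quad h(\cl I)-h(\partial I)>\delta.
\end{equation}
Put $\eta=\min(\eps,\delta/5)$ and $K=(|E|/\eta+2)^{2^{|V|}}$. We may assume that $N^\eta\ge K$.

Let $C$ initially be the set of all solutions, so $|C|\le N^{|E|}$. While $|C|\ge N^{k+2\eps}$, perform the following round. For $\theta\in C$ and $X\subseteq V$, let $a_X$ be the multiple of $\eta$ such that the fraction of $C$ agreeing with $\theta$ on $X$ lies in $(N^{-a_X-\eta},N^{-a_X}]$. At most $K$ vectors $(a_X)_X$ occur. Let $C'$ be the set of members having the most frequent vector, so $|C'|\ge|C|/K$. Then, for every $X$:
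\begin{enumerate}
\item[(i)] $C'|_X$ has at most $N^{a_X+\eta}$ elements;
\item[(ii)] each of them is the restriction of at most $N^{-a_X+\eta}|C'|$ members of $C'$.
\end{enumerate}
Let $h$ be the entropy function, in base $N$, of a uniform member of $C'$. It is edge-dominated and has $h(V)\ge k+\eps$. By (i) and (ii), $|h(X)-a_X|\le\eta$ for all $X$.

Choose $I$ as in~(\ref{eq:robust}) and perform an exchange on $C'|_{\cl I}$. By (i), this takes $O(N^{k+3\eps})$ cost operations. Delete from $C$ the members of $C'$ whose restriction was not kept. At most $N^{a_{\partial I}+\eta}$ restrictions are kept. By (ii), the fraction of $C'$ that survives is at most
\[
N^{a_{\partial I}-a_{\cl I}+2\eta}\le N^{-\delta+4\eta}\le1/2.
\]
Each round thus deletes at least $|C|/(2K)$ candidates, and there are $O(\log N)$ rounds. At the end, return the cheapest remaining candidate, if any.

By Lemma~\ref{lem:exchange} this is a search procedure. Lemma~\ref{lem:isolate} completes the proof, since $\eps$ is arbitrary.\hfill$\Box$
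\end{proof}

\subsection{Running Time}

The procedure above lists all solutions. To save time as well, we store only small tables. The projection and join rules below follow the approach of Marx~\cite{Marx13}, in the form used by Jaguar~\cite{Jaguar}. We add exchanges as a third rule.

Fix a rational $L>\xw(\HG)$. There is a $\delta>0$ such that no function $g:2^V\to[0,L]$ satisfies all of the following conditions:
\begin{enumerate}
\item[(a)] $g(\emptyset)=0$, $g(e)\le1$ for all $e\in E$, and $g(V)=L$;
\item[(b)] $g(X)\le g(Y)+\delta$ whenever $X\subseteq Y$;
\item[(c)] $g(X\cup Y)+g(X\cap Y)\le g(X)+g(Y)+2\delta$ for all $X,Y$;
\item[(d)] for every $I$, either $g(\cl I)=L$ or $g(\cl I)\le g(\partial I)+\delta$.
\end{enumerate}
Otherwise, letting $\delta\to0$ and taking a convergent subsequence, we would obtain an edge-dominated polymatroid $h$ with $\rho(h)=L$. The conditions describe a finite union of polytopes, so a suitable rational $\delta$ can be computed.

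A \emph{state} assigns to some sets $X\subseteq V$ a table $T_X$ of fewer than $N^L$ assignments to $X$. Put $g(X)=\log_N|T_X|$, or $g(X)=L$ if $X$ has no table. In the initial state, $T_e=r_e$ for $e\in E$, and $T_\emptyset$ contains the empty assignment. Figure~\ref{fig:alg} shows how states are processed.

\begin{figure}[t]
\centering\fbox{\parbox{0.93\textwidth}{\small
Discard the state if one of its tables is empty. Otherwise apply the first rule that fits, and process the resulting states recursively.

\smallskip
\textbf{Project.} If (b) fails for $X,Y$, set $T_X:=T_Y|_X$.

\smallskip
\textbf{Join.} If (c) fails for $X,Y$, let $Z=X\cap Y$ and $d=N^{g(Y)-g(Z)+\delta}$. Call an assignment to $Z$ \emph{heavy} if it has more than $d$ extensions in $T_Y$. Create two states. In the first, $T_Z$ becomes the set of heavy assignments. In the second, $T_{X\cup Y}$ becomes the join of $T_X$ with those members of $T_Y$ whose restriction to $Z$ is not heavy.

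\smallskip
\textbf{Exchange.} If (d) fails for $I$, remove from $T_{\cl I}$ the assignments that violate a constraint in $E_I$ or whose restriction to $\partial I$ is not in $T_{\partial I}$. Then perform an exchange on $I$ in $T_{\cl I}$.

\smallskip
\textbf{Stop.} Record the members of $T_V$ that are solutions.

\smallskip
When all states have been processed, return a cheapest recorded solution, if any.}}
\caption{\textbf{Algorithm} {\sc ExchangeSearch}.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:time}
For every $\HG$ and $\eps>0$, there is a generic algorithm with running time $O(N^{\xw(\HG)+\eps})$. For rational costs, a deterministic algorithm attains the same bound.
\end{theorem}
\begin{proof}
We check that each rule uses existing tables only, and that in each new state one value of $g$ drops by more than $\delta$ while the others are unchanged.

For \textbf{Project}, we have $g(Y)<L$, and the new table has at most $N^{g(Y)}<N^{g(X)-\delta}$ members. For \textbf{Join}, condition (b) holds, so
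\[
g(X)<g(X\cup Y)+g(Z)-g(Y)-2\delta\le L-\delta.
\]
Hence $T_X$ exists, and by symmetry so does $T_Y$. There are fewer than $|T_Y|/d=N^{g(Z)-\delta}$ heavy assignments. The join has at most $|T_X|d<N^{g(X\cup Y)-\delta}$ members. For \textbf{Exchange}, we have $g(\partial I)<g(\cl I)<L$, and at most $|T_{\partial I}|<N^{g(\cl I)-\delta}$ members are kept.

The recursion therefore has depth at most $2^{|V|}L/\delta+1$, and the number of states is independent of $N$. Each state is processed in time $O(N^L\log N)$ by sorting. When \textbf{Stop} is reached, conditions (b)--(d) hold, and so do the first two parts of (a). Thus $g(V)<L$, and $T_V$ exists.

Suppose that $\theta^*$ is the only optimal solution. Initially, $\theta^*|_X\in T_X$ for every table. This property is preserved by \textbf{Project}, by one of the two outcomes of \textbf{Join}, and, by Lemma~\ref{lem:exchange}, by \textbf{Exchange}. So $\theta^*$ is recorded, and we have a search procedure. Take $L<\xw(\HG)+\eps$ and apply Lemma~\ref{lem:isolate}.\hfill$\Box$
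\end{proof}

\section{No Generic Algorithm Does Better}\label{sec:lower}

Fix an edge-dominated almost entropic $h$ with $k=\rho(h)>0$. Call $X\subseteq V$ \emph{small} if $h(X)<k$. Note that $V$ is not small, and that $I$ is not movable if $\cl I$ is small. We first turn $h$ into a set of assignments. We then build a monoid that hides one of them from all comparisons on small sets.

\subsection{From Entropies to Candidates}

The first step of the next proof is the standard type-class construction (see~\cite{CY}, and~\cite{GT} for its use with functional dependencies).

\begin{lemma}\label{lem:code}
For every $\eps>0$ and all large $N$, there is a nonempty set $C$ of assignments to $V$ such that:
\begin{enumerate}
\item[(1)] $C|_e$ has at most $N$ elements, for every $e\in E$;
\item[(2)] if $\cl I$ is small, then members of $C$ that agree on $\partial I$ also agree on $I$;
\item[(3)] if $X$ is not small, then each assignment to $X$ is the restriction of at most $N^{-k+\eps}|C|$ members of $C$.
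\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa=\eps/(2^{|V|+1}+1)$, and let $\eta>0$ be small enough in terms of $\kappa$ and $h$. Choose $\lambda$ and $\xi$, with rational probabilities, such that $|\lambda\Ent(\xi|_X)-h(X)|\le\eta$ for all $X$. Let $m$ be the largest multiple of the common denominator of these probabilities that is at most $\lambda\log_2N/(1+2\eta)$.

Let $C_1$ be the set of sequences of $m$ outcomes whose empirical distribution is exactly that of $\xi$. View such a sequence as an assignment that gives each node a sequence of $m$ values. The size of $C_1|_X$ is a multinomial coefficient, equal to $2^{m\Ent(\xi|_X)+O(\log m)}$. For large $N$, this size is at most $N$ if $X\in E$, and it always lies between $N^{h(X)-\kappa}$ and $N^{h(X)+\kappa}$. Permuting the $m$ positions shows that, for $X\subseteq Y$, all elements of $C_1|_X$ have equally many extensions in $C_1|_Y$.

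If $\cl I$ is small, then $h(\cl I)=h(\partial I)$. So each element of $C_1|_{\partial I}$ has at most $N^{2\kappa}$ extensions in $C_1|_{\cl I}$. Choose one of these extensions uniformly, independently for each such $I$ and each element. Let $C$ consist of the members of $C_1$ that agree with all choices. Then (1) and (2) hold.

Each member survives with probability at least $N^{-2^{|V|+1}\kappa}$, so for some outcome $|C|\ge N^{-2^{|V|+1}\kappa}|C_1|$. If $X$ is not small, an assignment to $X$ extends to at most $N^{-k+\kappa}|C_1|$ members of $C_1$. This gives (3).\hfill$\Box$
\end{proof}

\subsection{A Monoid that Hides the Optimum}

Take $C$ from Lemma~\ref{lem:code} and put $r_e=C|_e$. A \emph{letter} is a pair $(e,t)$ with $t\in r_e$. A \emph{word} is a finite multiset of letters, and words are added by multiset union. For a solution $\theta$ and $F\subseteq E$, let $\theta^F$ be the word $\{(e,\theta|_e)\mid e\in F\}$. Write $V(F)$ for the union of $F$, and call $F$ small if $V(F)$ is.

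We give each word a \emph{degree}. Number the hyperedges containing a node $v$ cyclically, and let $i(v,e)$ be the number of $e$. Take the free abelian group with basis elements $u$, $u_e$ for $e\in E$, and $z_{v,a,i}$ for each node $v$, value $a$, and such number $i$. Order it lexicographically, with $u$ as the most significant coordinate. Put
\[
\deg(e,t)=u+u_e+\sum_{v\in e}\bigl(z_{v,t(v),i(v,e)}-z_{v,t(v),i(v,e)+1}\bigr),
\]
and extend additively to words.

In $\deg\theta^F$, the terms for $v$ sum to zero if $F$ contains all or none of the hyperedges at $v$. Otherwise their sum is nonzero and reveals $\theta(v)$. Therefore $\deg\theta^E$ is the same for all solutions. Moreover, $\deg\theta^F$ determines both $F$ and the restriction of $\theta$ to $B(F)=V(F)\cap V(E\setminus F)$.

For $\sigma\in C$, define
\[
\Good_0=\{\theta^F\mid\theta\in C,\ F\text{ small}\},\qquad
\Good_\sigma=\Good_0\cup\{\sigma^F\mid F\subseteq E\}.
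\]
Let $\Good$ be any of these sets. If a word $m$ has more than $|E|$ letters, put $\val(m)=\top$. Otherwise put $\val(m)=(\deg m,0)$ if $m\in\Good$, and $\val(m)=(\deg m,1)$ if $m\notin\Good$. Order these values lexicographically, with $\top$ greatest.

\begin{lemma}\label{lem:monoid}
The rule $\val(m)\oplus\val(m')=\val(m+m')$ defines a finite valuation structure $M(\Good)$ on the set of values.
\end{lemma}
\begin{proof}
Clearly $\Good$ is closed under taking sub-multisets. We claim that distinct words of $\Good$ have distinct degrees. Two words of $\Good$ with equal degree have the form $\theta^F$ and $\theta'^F$, where $\theta,\theta'\in C$ agree on $B(F)$. If $F$ is not small, both words are $\sigma^F$. If $F$ is small, let $I=V(F)\setminus B(F)$. Then $\cl I\subseteq V(F)$ is small and $\partial I\subseteq B(F)$. By Lemma~\ref{lem:code}(2), $\theta$ and $\theta'$ agree on $V(F)$. This proves the claim.

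Next, $\val(m)\le\val(m')$ implies $\val(m+n)\le\val(m'+n)$ for every word $n$. To see this, we may assume that $\val(m'+n)\ne\top$. Then $\deg m\le\deg m'$, so $m$ has no more letters than $m'$ and $\val(m+n)\ne\top$. There are three cases.
\begin{itemize}
\item[$\bullet$] If $\deg m<\deg m'$, the strict inequality persists after adding $n$.
\item[$\bullet$] If the degrees are equal and $m'\notin\Good$, then $m'+n\notin\Good$, and the inequality holds.
\item[$\bullet$] If the degrees are equal and $m'\in\Good$, then $m\in\Good$, so $m=m'$ by the claim.
\end{itemize}
This implication shows that $\oplus$ is well defined and monotone. The monoid laws are inherited from words. The value of the empty word is least, and $\top$ is absorbing.\hfill$\Box$
\end{proof}

\begin{theorem}\label{thm:main}
For every hypergraph $\HG$,
\[
Q_\HG(N)=N^{\exw(\HG)+o(1)}.
\]
The lower bound holds even for algorithms that need only work over finite valuation structures, and even if only comparisons are counted.
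\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:queries}. For the lower bound, give each $t\in r_e$ the value of the letter $(e,t)$ as its cost. Over $M(\Good_\sigma)$ all solutions have the same degree. Since $E$ is not small, $\sigma$ is the only solution $\theta$ with $\theta^E\in\Good_\sigma$. Hence $\sigma$ is the unique optimum.

Consider a generic algorithm that makes at most $q$ comparisons, and fix its random choices. Every register holds the value of a word, and this word is determined by the outcomes of the earlier comparisons. Run the algorithm over $M(\Good_0)$. It compares the values of at most $2q$ words and produces some output.

Now draw $\sigma$ uniformly from $C$. If none of these words lies in $\Good_\sigma\setminus\Good_0$, then the run over $M(\Good_\sigma)$ is identical. A fixed word lies in this difference only if it equals $\sigma^F$ for a set $F$ that is not small. The word determines $F$ and $\sigma|_{V(F)}$, so by Lemma~\ref{lem:code}(3) this has probability at most $N^{-k+\eps}$. The fixed output equals $\sigma$ with at most the same probability.

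Averaging over the random choices of the algorithm gives $2/3\le(2q+1)N^{-k+\eps}$. Finally, $\eps$ is arbitrary, and $h$ can be chosen with $k$ arbitrarily close to $\exw(\HG)$.\hfill$\Box$
\end{proof}

\section{How Much Can Exchanges Save?}\label{sec:compare}

\subsection{Bounded Degree}

On graphs of bounded degree, treewidth gives the right exponent up to a constant factor. The proof uses the classical link between disjoint paths and generic matrices~\cite{IP}.

\begin{theorem}\label{thm:degree}
If the primal graph of $\HG$ has maximum degree $\Delta$, then
\[
\frac{\tw(\HG)+1}{\Delta^2+1}\le\exw(\HG)\le\tw(\HG)+1.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:basic}. Let $k=\tw(\HG)+1$. By~\cite{ST}, $G$ has a bramble, that is, a family of pairwise touching connected sets, whose smallest hitting set $W$ has size $k$.

Any two subsets $A,B\subseteq W$ of equal size are joined by $|A|$ disjoint paths~\cite{Reed}. Indeed, otherwise Menger's theorem gives a set $S$ with $|S|<|A|$ that separates them. The bramble elements avoiding $S$ lie in one component of $G-S$, which misses $A$, say. Then $(W\setminus A)\cup S$ is a smaller hitting set.

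Let $D$ be the $V\times V$ matrix with distinct indeterminates in the positions $(u,v)$ where $u=v$ or $u,v$ are adjacent, and zeros elsewhere. For $A,B$ as above, take disjoint paths from $B$ to $A$. Map each node of a path, except the last, to its successor, and fix all nodes off the paths. This bijection from $V\setminus A$ to $V\setminus B$ shows that the minor $\det D[V\setminus A,V\setminus B]$ is a nonzero polynomial.

Substitute elements of a large finite field so that all these minors, including $\det D$, stay nonzero. By Jacobi's identity for complementary minors, every square submatrix of $P=D^{-1}[W,W]$ is nonsingular. Let
\[
\Code=\{x\mid(Dx)_v=0\text{ for all }v\notin W\},
\]
which has dimension $k$. It has the following property:
\begin{quote}
$(\ast)$ If $x\in\Code$, and both $x$ and $Dx$ vanish on a set $J\subseteq W$ with $|J|\ge k/2$, then $x=0$.
\end{quote}
Indeed, $0=x|_J=P[J,W\setminus J]\,(Dx)|_{W\setminus J}$, and this matrix has full column rank.

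Label each node $v$ by the coordinates of $x$ at $v$ and its neighbours. This label determines $x_v$ and $(Dx)_v$. The labels in a hyperedge use only coordinates within distance two of any one of its nodes, so the load is at most $\Delta^2+1$.

Suppose that $x\in\Code$ has zero labels on $\partial I$ and a nonzero label in $I$. Let $x'$ equal $x$ on $I$ and be zero elsewhere. Then $x'\ne0$, and $Dx'$ equals $Dx$ on $I$ and is zero elsewhere. So $x'\in\Code$, and $(\ast)$ gives $|W\setminus I|<k/2$. Applying $(\ast)$ to $J=W\cap I$ shows that the labels on $I$ have rank $k$. The labelling is rigid, and Proposition~\ref{prop:rigid} applies.\hfill$\Box$
\end{proof}

\subsection{Arbitrary Hypergraphs}

We now show that small entropic exchange width forces small submodular width. A product code first rules out routings of low congestion. Linear programming duality then gives fractional separators, which we round by region growing~\cite{LR,GVY}. The function $\hh$ below and the idea of rounding with respect to it are due to Marx~\cite{Marx13}.

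Throughout this subsection, $G$ is connected and $f=4\,\exw(\HG)\ge4$. Paths may consist of a single node. Given weights $y_e\ge0$ on the hyperedges, put $x(v)=\sum_{e\ni v}y_e$. The \emph{length} of a path is the sum of $x$ over all its nodes, and $d(u,v)$ is the least length of a path from $u$ to $v$.

\begin{lemma}\label{lem:dual}
For every probability distribution $\pi$ on $V$, there are weights with $\sum_ey_e=f$ such that $\mathbb{E}\,d(u,v)\ge1$ for independent $u,v$ drawn from $\pi$.
\end{lemma}
\begin{proof}
A \emph{routing} is a random path whose ends are independent with law $\pi$. Let $\gamma=\max_e\Pr[\text{the path meets }e]$. We first show that $\gamma\ge1/f$ for every routing.

For a large even $t$, draw $a_1,\dots,a_t,b_1,\dots,b_t$ independently from $\pi$. Draw paths $P_{ij}$ independently from the routing conditioned on the ends $a_i,b_j$. Paths that differ in both indices are independent, so the number of paths meeting a given hyperedge has variance $O(t^3)$. By Chebyshev's inequality, there is an outcome in which every hyperedge meets at most $(\gamma+o(1))t^2$ paths.

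Let $\Code$ be the space of $t\times t$ matrices, over a large finite field, whose rows and columns all lie in a Reed--Solomon code of length $t$ and dimension $t/2$. Then $\dim\Code=t^2/4$. Label each node by the entries $(i,j)$ for which it lies on $P_{ij}$. The load is at most $(\gamma+o(1))t^2$.

Suppose that a matrix in $\Code$ has zero labels on $\partial I$ and a nonzero label in $I$. The path of a nonzero entry avoids $\partial I$, so it lies inside $I$ as soon as it meets $I$. Thus $a_i\in I$ for some nonzero row $i$. This row has more than $t/2$ nonzero entries, and so $b_j\in I$ for more than $t/2$ indices $j$. The label of $b_j$ includes column $j$, and $t/2$ columns determine any matrix in $\Code$. So the labelling is rigid. Letting $t\to\infty$ in Proposition~\ref{prop:rigid} gives $\exw(\HG)\ge1/(4\gamma)$.

By the minimax theorem, there are weights of total $f$ such that, for every routing, the expected weight of the hyperedges meeting the path is at least $1$. This weight is at most the length of the path. Apply this to a routing along shortest paths.\hfill$\Box$
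\end{proof}

Fix an edge-dominated polymatroid $h$. Given an ordering of a set $S\subseteq V$, define the \emph{marginals}
\[
\mu(v)=h(v\mid\text{the earlier neighbours of $v$ in $S$}),\qquad v\in S.
\]
Let $\hh(S)$ be the minimum of $\sum_{v\in S}\mu(v)$ over all orderings. Submodularity gives three facts:
\[
h(S)\le\hh(S),\qquad
\hh(S\cup S')\le\hh(S)+\hh(S'),\qquad
\sum_{v\in e\cap S}\mu(v)\le1\ \text{ for }e\in E.
\]
For the second, list $S$ first and then $S'\setminus S$.

\begin{lemma}\label{lem:sweep}
Let $A\subseteq V$ induce a connected subgraph, and let $\emptyset\ne R\subseteq A$. For $v\in A$, let $d_R(v)$ be the least length of a path within $A$ from $R$ to $v$. For real $r$, put $S_r=\{v\in A:|d_R(v)-r|<3x(v)\}$. Then:
\begin{enumerate}
\item[(1)] if $u,v\in A$ are adjacent and $d_R(u)<r\le d_R(v)$, then $v\in S_r$;
\item[(2)] for every interval $J$, the integral $\int_J\hh(S_r)\,dr$ is at most $10$ times the weight of the hyperedges that meet $\bigcup_{r\in J}S_r$.
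\end{enumerate}
\end{lemma}
\begin{proof}
Adjacent nodes satisfy $d_R(v)\le d_R(u)+x(v)$, which gives (1).

For (2), fix an ordering of $A$ by nonincreasing $x$. For $v\in e\cap S_r$, let $m_{e,r}(v)$ be the value of $h(v\mid\cdot)$ on the earlier nodes of $e\cap S_r$. It is at least the marginal of $v$ in $S_r$. Every $v\in S_r$ has $x(v)>0$ and $\sum_{e\ni v}y_e/x(v)=1$. Therefore
\[
\hh(S_r)\le\sum_ey_e\,\varphi_e(r),\qquad\text{where }\ \varphi_e(r)=\sum_{v\in e\cap S_r}\frac{m_{e,r}(v)}{x(v)}.
\]
Since $\varphi_e(r)=0$ unless $e$ meets $S_r$, it suffices to prove $\int_{\mathbb{R}}\varphi_e\le10$ for each $e$ meeting $A$.

Let $p$ be the minimum of $d_R$ on $e\cap A$, so that $|d_R(v)-p|\le x(v)$ on $e\cap A$. Put $s=|r-p|>0$ and $e_z=\{v\in e\cap A\mid x(v)>z\}$. The triangle inequality gives
\[
e_{s/2}\subseteq e\cap S_r\subseteq e_{s/4}.
\]
Let $m(v)$ be the value of $h(v\mid\cdot)$ on the earlier nodes of $e\cap A$, so $\sum_vm(v)\le1$. Each $e_z$ is an initial segment of $e\cap A$. Hence $m_{e,r}=m$ on $e_{s/2}$, and the other nodes of $e\cap S_r$ contribute at most $(4/s)(h(e_{s/4})-h(e_{s/2}))$ to $\varphi_e(r)$. That is,
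\[
\varphi_e(r)\le\sum_{v:\ s<2x(v)}\frac{m(v)}{x(v)}+\sum_{v:\ 2x(v)\le s<4x(v)}\frac{4\,m(v)}{s}.
\]
On integrating over $r$, each $v$ contributes at most $(4+8\ln2)\,m(v)\le10\,m(v)$.\hfill$\Box$
\end{proof}

Put $\ell=\lceil\log_2(32f)\rceil$ and $K=1400f\ell$.

\begin{lemma}\label{lem:sep}
For every probability distribution $\pi$ on $V$, there is a set $S$ with $\hh(S)<K$ such that $\hh(S)<K(1-\pi(C))$ for every component $C$ of $G-S$.
\end{lemma}
\begin{proof}
Take the weights of Lemma~\ref{lem:dual}, and put $\tau=1/(32\ell)$. Start with $S=\{v\mid x(v)>\tau\}$. For any ordering of this set,
\[
\hh(S)\le\frac1\tau\sum_{v\in S}x(v)\mu(v)=\frac1\tau\sum_ey_e\sum_{v\in e\cap S}\mu(v)\le f/\tau.
\]
Call the other nodes \emph{active}. Repeat the following step as long as the active nodes induce a component $A$ containing two nodes $a,b$ with no path of length at most $1/2$ between them within $A$.

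Use Lemma~\ref{lem:sweep} with $R=\{a\}$. Let $B_r=\{v\in A\mid d_R(v)<r\}$, and let $\vol(r)$ be the weight of the hyperedges meeting $B_r$. A shortest path from $a$ to $b$ within $A$ with the fewest nodes is induced, so each hyperedge contains at most two of its nodes. Its part in $B_{1/8}$ has length at least $1/8-\tau\ge1/16$. Thus $\vol(1/8)\ge1/32$.

Put $r_i=1/8+4\tau i$. Since $\vol\le f\le2^\ell/32$, some $i\in\{0,\dots,\ell-1\}$ has $\vol(r_{i+1})\le2\vol(r_i)$. For $r\in[r_i,r_i+\tau]$ we have $S_r\subseteq B_{r_{i+1}}$ and $r<1/4$. By Lemma~\ref{lem:sweep}(2), some such $r$ has $\hh(S_r)\le20\vol(r)/\tau$. Add $S_r$ to $S$ and deactivate $B_r\cup S_r$.

By Lemma~\ref{lem:sweep}(1), the hyperedges meeting $B_r$ now contain no active node. So each hyperedge is counted in $\vol(r)$ in at most one step. At the end,
\[
\hh(S)\le21f/\tau=672f\ell<K/2.
\]
Each component of $G-S$ lies in one of the sets $B_r$ or is a component of the remaining active nodes. In either case, $d(u,v)\le1/2$ for any two of its nodes. If all components have $\pi(C)\le1/2$, we are done.

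Otherwise, let $R$ be the component with $\pi(R)>1/2$, and use Lemma~\ref{lem:sweep} with this $R$ and $A=V$. From $d(u,v)\le d_R(u)+1/2+d_R(v)$ we get $\mathbb{E}\,d_R(u)\ge1/4$. With $\Phi_r=\{v\mid d_R(v)\ge r\}$, this gives
\[
\int_\tau^\infty\pi(\Phi_r)\,dr\ge1/4-\tau\ge1/5,\qquad\text{while}\qquad\int_\tau^\infty\hh(S_r)\,dr\le10f.
\]
So some $r>\tau$ has $\pi(\Phi_r)>0$ and $\hh(S_r)\le50f\,\pi(\Phi_r)$. As $d_R\le\tau$ on $R$, we have $\pi(\Phi_r)<1/2$. Each component $C$ of $G-S_r$ lies inside $\Phi_r$ or is disjoint from it, so $1-\pi(C)\ge\pi(\Phi_r)$. The set $S_r$ is as required.\hfill$\Box$
\end{proof}

\begin{theorem}\label{thm:subw}
There is an absolute constant $c$ such that, for every hypergraph,
\[
\subw(\HG)\le c\cdot\exw(\HG)\cdot\log_2(2\,\exw(\HG)).
\]
\end{theorem}
\begin{proof}
We may assume that $G$ is connected. Indeed, $\subw(\HG)$ is the maximum over the components, and $\exw(\HG)$ is at least the value for each component, as is seen by making all other nodes constant.

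Fix $h$ as above. We prove the following statement: if $W\subseteq A\subseteq V$ and $\hh(W)\le K+1$, then $G[A]$ has a tree decomposition in which some bag contains $W$ and every bag has $h$-value at most $2K+1$. The case $A=V$, $W=\emptyset$ gives the theorem. We use lexicographic induction on $(|A\setminus W|,\hh(W))$, which takes finitely many values.

If $A=W$, one bag suffices. If $A\ne W$ and $\hh(W)\le K$, add a node of $A\setminus W$ to $W$; this raises $\hh(W)$ by at most $1$.

Otherwise, let $\mu$ be the marginals of an optimal ordering of $W$, extended by zero, and apply Lemma~\ref{lem:sep} to $\pi=\mu/\hh(W)$. For each component $C$ of $G-S$, put
\[
A_C=S\cup(A\cap C),\qquad W_C=S\cup(W\cap C).
\]
Order $W_C$ by listing $S$ optimally and then $W\cap C$ in its previous order. All neighbours of a node of $C$ lie in $C\cup S$, so the marginals on $W\cap C$ do not increase. Hence
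\[
\hh(W_C)\le\hh(S)+\hh(W)\pi(C)<K(1-\pi(C))+\hh(W)\pi(C)\le\hh(W).
\]
Also $A_C\setminus W_C\subseteq A\setminus W$, so induction applies to each pair $(A_C,W_C)$.

Attach each resulting decomposition, at a bag containing $W_C$, to a new bag $W\cup S$. This bag has $h$-value at most $\hh(W)+\hh(S)\le2K+1$. The result is a tree decomposition of $G[A\cup S]$. Removing the nodes outside $A$ completes the induction.\hfill$\Box$
\end{proof}

Theorems~\ref{thm:time}, \ref{thm:main}, and~\ref{thm:subw} give a dichotomy for arbitrary classes of hypergraphs.

\begin{corollary}\label{cor:dich}
If a class of hypergraphs has submodular width at most $k$, then for every $\eps>0$ its weighted CSP instances are solved by a generic algorithm in time $F(\HG)N^{k+\eps}$, for some function $F$. If its submodular width is unbounded, then there are no function $F$ and constant $c$ such that $Q_\HG(N)\le F(\HG)N^c$ throughout the class.
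\end{corollary}

For arity at most $r$, we have $(\tw+1)/r\le\subw\le\tw+1$. So for bounded arity the dividing line is bounded treewidth.

\section{Costs on Values and Violated Constraints}\label{sec:other}

Two further problems are studied in~\cite{GGS}. In the first, costs are attached to the values of single variables. Let $\HG^+$ be obtained by adding a new private node to every hyperedge of $\HG$. The transformation in~\cite{GGS} moves the cost of each tuple to a value of the private node. Conversely, an instance on $\HG^+$ becomes a weighted instance on $\HG$ after $O(N)$ cost operations: charge each variable to one constraint, and minimize over the private nodes. Thus, with costs on values, the exponent of the number of cost operations on $\HG^+$ is exactly $\exw(\HG)$.

In the second problem, constraints may be violated. We consider the version in which each constraint $e$ has tuple costs and also a penalty $p_e$, at least as large as these costs, that is paid when it is violated. For $\emptyset\ne F\subseteq E$, let $\HG_F=(V(F),F)$.

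\begin{corollary}
With tuple costs and penalties, the optimal number of cost operations of a generic algorithm on $\HG$ is $N^{k+o(1)}$, where $k=\max_F\exw(\HG_F)$.
\end{corollary}
\begin{proof}
For each $F$, solve the weighted instance on $\HG_F$, repeating to reduce the error, and extend its solution arbitrarily. Return the cheapest of these assignments and one arbitrary assignment. If $F$ is the set of constraints satisfied by an optimum, then the assignment found for $F$ is optimal, since no constraint outside $F$ costs more than its penalty.

Conversely, place the instances of Theorem~\ref{thm:main} on $\HG_F$, with penalties $\top$. Give all other hyperedges empty relations and penalty $0$. The optimal assignments are exactly the extensions of $\sigma$. Since $\top$ is the value of a fixed word, the proof of that theorem applies unchanged.\hfill$\Box$
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

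For every hypergraph, the entropic exchange width is the exponent of the number of cost operations needed to optimize over arbitrary ordered monoids. It lies within a logarithmic factor of the submodular width. When $\xw(\HG)=\exw(\HG)$, as in Example~\ref{ex:wagner}, it is also the optimal exponent of the running time of generic algorithms.

Three questions remain. First, in general we only locate the exponent of the running time between $\exw$ and $\xw$, and we do not know whether these widths can differ. Second, we do not know whether the logarithm in Theorem~\ref{thm:subw} is needed. Third, our algorithms for arbitrary monoids use randomness to break ties, and the deterministic exponent might be larger.

\end{document}
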